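# Group Knowledge with Finitely Many Abilities

Claude

*Autonomous unpublished manuscript*

### Complete axiomatizations, exact thresholds and finite axiomatizability

**Abstract.** Liang and Wáng axiomatized eight logics of common, distributed and field knowledge over similarity models with an unrestricted set of epistemic abilities. We axiomatize these logics for every finite number $k$ of abilities and every finite number $n\ge2$ of agents, with or without reflexivity and transitivity, and prove completeness for finite models. We determine exactly how many abilities the original systems need in order to be complete: about $\log_2 n$ with neither distributed nor field knowledge, $n+1$ with one of them, and $2^n$ with both. We also find the thresholds under reflexivity and transitivity. Below the threshold each $k$ gives a different logic, and we decide in every case whether finitely many axiom schemes suffice over the standard rules. For the full language over similarity models, they suffice exactly when $k\le3$ or $k\ge2^n$.

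## 1 Introduction

Section 1.1 explains why the number of abilities matters to the logic of group knowledge. Section 1.2 states the results and relates them to earlier work.

### 1.1 Group knowledge and the number of abilities

Two physicians, $a$ and $b$, work in a clinic that offers three tests, and any two possible conditions of a patient differ on some test. Each physician knows what follows from the tests she can read. In the sense of Liang and Wáng [10], their *distributed knowledge* rests on the tests that at least one of them can read. Their *field knowledge* rests on the tests that both can read.

A test may be readable by $b$ only, by $a$ only, by both, or by neither. With three tests, one of these four kinds is missing. So one physician knows all that the other knows, or field knowledge ranges over all states, or distributed knowledge settles every question. Hence

$$(K_bp_1\to K_ap_1)\vee(K_ap_2\to K_bp_2)\vee(F_{ab}p_3\to F_{ab}F_{ab}p_3)\vee(p_4\to D_{ab}p_4)$$

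holds however the tests are allocated. With four tests it can fail.

The completeness theorems of [10] leave the set of abilities unrestricted, so they do not account for such laws. Yet in natural applications this set is finite and given in advance, for instance as the attributes of a data table [11].

### 1.2 Counting abilities in weighted modal logic

We consider all eight languages of [10]. We also allow reflexivity ($\mathsf r$) and transitivity ($\mathsf t$), two conditions that [10] discusses but does not impose. For $\sigma\subseteq\{\mathsf r,\mathsf t\}$, let $\mathrm L^\sigma_k$ be the logic of the similarity models that satisfy $\sigma$ and have $k$ abilities. Let $\mathbf L^\sigma$ be the system of [10] with the usual axioms for $\sigma$. The system $\mathbf L^\sigma_k$ adds the pigeonhole axioms of Section 3.1.

Let $\mathrm{sp}(n)$ be the least $m$ with $\binom m{\lfloor m/2\rfloor}\ge n$. Define $\tau$ and $\lambda$ by the following tables.

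| $\tau$ | $\mathsf t\notin\sigma$ | $\sigma=\{\mathsf r,\mathsf t\}$ | $\sigma=\{\mathsf t\}$ |
|---|---|---|---|
| $\mathcal{EL},\ \mathcal{ELC}$ | $\mathrm{sp}(n)$ | $\mathrm{sp}(n)$ | $n$ |
| $\mathcal{ELD},\ \mathcal{ELCD}$ | $n+1$ | $n+1$ | $n+1$ |
| $\mathcal{ELF},\ \mathcal{ELCF}$ | $n+1$ | $n$ | $2^n-2$ |
| $\mathcal{ELDF},\ \mathcal{ELCDF}$ | $2^n$ | $2^n-1$ | $2^n-1$ |

| $\lambda$ | $\mathsf t\notin\sigma$ | $\mathsf t\in\sigma$ |
|---|---|---|
| $\mathcal{EL},\ \mathcal{ELD}$ | $2$ if $n\ge3$; $3$ if $n=2$ | $3$ |
| $\mathcal{ELF},\ \mathcal{ELDF}$ | $3$ | $\infty$ |
| $\mathcal{ELCF},\ \mathcal{ELCDF}$ | $4$ | $\infty$ |
| $\mathcal{ELC},\ \mathcal{ELCD}$ | $\infty$ | $\infty$ |

**Main Theorem.** *Fix a finite number $n\ge2$ of agents, one of the eight languages, a set $\sigma\subseteq\{\mathsf r,\mathsf t\}$ and an integer $k\ge0$.*

1. *$\mathbf L^\sigma_k$ is sound and complete for $\mathrm L^\sigma_k$, and finite models suffice. Without common knowledge it is also strongly complete, when infinite models are allowed.*
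2. *$\mathbf L^\sigma$ is complete for $\mathrm L^\sigma_k$ if and only if $k\ge\tau$. The logics $\mathrm L^\sigma_0,\dots,\mathrm L^\sigma_\tau$ are pairwise distinct.*
3. *$\mathrm L^\sigma_k$ has a finite axiomatization over the rules of [10] if and only if $k<\lambda$ or $k\ge\tau$.*

The case $\sigma=\emptyset$, $k\ge\tau$ contains the eight completeness theorems of [10], which our proofs do not use. The canonical models of [10] have $2^n$ abilities, and its translation for the basic language uses $n+1$. Part 2 shows that $2^n$ is optimal for those systems when distributed and field knowledge are both present, and that it can otherwise be reduced to $n+1$ or less.

The closest earlier work is [10], its predecessor [9], and two sequels. The first sequel [11] studies complexity for a countably infinite set of skills. The second [12] axiomatizes fuzzy individual knowledge, using a finite skill set that is assumed to outnumber the agents. Modalities indexed by sets of parameters are also studied in [1, 5]. We know of no earlier determination of the thresholds, or of the logics below them.

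Several ingredients are borrowed. Treating an ability as the set of its holders comes from the canonical model of [10]. Disjunctions of boxed axioms are the standard way to axiomatize an intersection of modal logics [4, Ch. 4], and the Capabilities axiom of [12] has a similar shape. The treatment of common knowledge follows the usual finitary argument [6], and axiom (Un) below is a form of the union axiom of [8]. Our model construction combines the copying method of Boolean modal logic [7] with additive secret sharing [2].

Section 2 assigns to each Kripke frame a *dimension*, which counts the abilities needed to simulate it. Sections 3.1 and 3.2 prove parts 1 and 2 of the Main Theorem, and Section 3.3 proves part 3.

## 2 Logics

We first recall the languages and models, and then introduce the dimension.

### 2.1 Syntax

Let $\mathsf{Prop}$ be a countably infinite set of variables and $\mathsf{Ag}$ a set of $n$ agents, where $2\le n<\infty$. A *group* is a nonempty subset of $\mathsf{Ag}$. We write $\bar a$ for $\mathsf{Ag}\setminus\{a\}$. The language $\mathcal{ELCDF}$ is given by

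$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid F_G\varphi,$$

where $G$ is a group. The other seven languages omit some of $C$, $D$ and $F$. We abbreviate $\bigwedge_{a\in G}K_a\varphi$ by $E_G\varphi$.

Fix one of these languages, $\mathcal L$. Let $I$ be the finite set of its *basic modalities*, namely all $K_a$ and those $D_G$ and $F_G$ that belong to $\mathcal L$.

### 2.2 Semantics

**Definition 2.1** ([10]). A *similarity model* is a tuple $(W,A,E,C,\nu)$. Here $W\ne\emptyset$ is a set of states, $A$ is a set of abilities, $E:W^2\to\wp(A)$, $C:\mathsf{Ag}\to\wp(A)$ and $\nu:W\to\wp(\mathsf{Prop})$. We require $E(s,t)=E(t,s)$ (*symmetry*), and $E(s,t)=A$ only if $s=t$ (*positivity*). Put

$$C(K_a)=C(a),\qquad C(D_G)=\bigcup_{a\in G}C(a),\qquad C(F_G)=\bigcap_{a\in G}C(a).$$

For $x\in I$, let $sR_xt$ mean $C(x)\subseteq E(s,t)$. The formula $x\varphi$ is true at $s$ if $\varphi$ is true at every $R_x$-successor of $s$. The formula $C_G\varphi$ is interpreted in the same way by the transitive closure of $\bigcup_{a\in G}R_{K_a}$. Variables and connectives are interpreted as usual.

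Fix $\sigma\subseteq\{\mathsf r,\mathsf t\}$. A *$\sigma$-model* is a similarity model that satisfies the conditions named in $\sigma$:

$$(\mathsf r)\ \ E(s,s)=A,\qquad\qquad(\mathsf t)\ \ E(s,t)\cap E(t,u)\subseteq E(s,u).$$

Let $\mathrm L^\sigma_k$ be the set of $\mathcal L$-formulas valid in all $\sigma$-models with $|A|\le k$. Requiring $|A|=k$ gives the same set, since we can always add an ability that no agent has and that belongs to $E(s,t)$ just when $s=t$.

### 2.3 Dimension

A *$\sigma$-frame* is a structure $(W,(R_x)_{x\in I})$ with $W\neq\emptyset$ in which each $R_x$ is symmetric, is reflexive if $\mathsf r\in\sigma$, and is transitive if $\mathsf t\in\sigma$. Formulas are evaluated on it as in Definition 2.1. The *type* of a pair of states is $\mathrm{tp}(s,t)=\{x\in I\mid sR_xt\}$.

A *profile* is any set $H\subseteq\mathsf{Ag}$, thought of as the holders of one ability. We say that $K_a$ *uses* $H$ if $a\in H$, that $D_G$ uses $H$ if $G\cap H\ne\emptyset$, and that $F_G$ uses $H$ if $G\subseteq H$. Put

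$$U_H=\{x\in I\mid x\text{ does not use }H\}.$$

Then $U_\emptyset=I$ and $U_{\mathsf{Ag}}=\emptyset$. Since $K_a\in U_H$ iff $a\notin H$, the set $U_H$ determines $H$.

We need three kinds of auxiliary index. The third is present only when $\mathsf t\in\sigma$.

| Index | Relation | Profiles used |
|---|---|---|
| $0$ | $R_0=W^2$ | none |
| $1$ | $R_1=\{(s,s)\mid s\in W\}$ | all |
| $\ell_X$, for $X\subseteq I$ | $R_{\ell_X}=\{(s,s)\mid X\subseteq\mathrm{tp}(s,s)\}$ | those used by some member of $X$ |

The *left indices* are the members of $I$, the index $0$ and the $\ell_X$. The *right indices* are the members of $I$ and the index $1$.

**Definition 2.2.** A *demand* is a pair $(x,y)$ of a left index and a right index. A profile *meets* the demand if $y$ uses the profile and $x$ does not. A set of profiles *covers* a set of demands if each of the demands is met by one of the profiles.

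In a frame, a pair $(s,t)$ *raises* $(x,y)$ if $(s,t)\in R_x\setminus R_y$. For $V\subseteq W$, let $\Delta(V)$ be the set of demands raised by pairs in $V^2$. A *cover of $V$* is a cover of $\Delta(V)$. The *dimension* $\dim V$ is the least size of such a cover, or $\infty$ if there is none.

For a set $\mathcal H$ of profiles, let $\langle\mathcal H\rangle$ be the closure of $\{U_H\mid H\in\mathcal H\}$ under binary unions and intersections.

**Lemma 2.3.**

1. *If $s\ne t$, then $\mathcal H$ covers the demands raised by $(s,t)$ iff $\mathrm{tp}(s,t)\in\langle\mathcal H\rangle$.*
2. *If $\mathrm{tp}(s,s)=I$, then $(s,s)$ raises no demand. If $\mathrm{tp}(s,s)=U_H$, then $H$ meets every demand raised by $(s,s)$.*

*Proof.* (1) Let $X^+=\mathrm{tp}(s,t)\cup\{0\}$ and $U^+_H=U_H\cup\{0\}$. The demands raised are the $(x,y)$ with $x\in X^+$ and $y\notin X^+$. A profile $H$ meets such a demand iff $x\in U_H^+$ and $y\notin U^+_H$.

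If each such demand is met by some $H_{xy}\in\mathcal H$, then $X^+=\bigcup_x\bigcap_yU^+_{H_{xy}}$. Both index sets are nonempty, so $\mathrm{tp}(s,t)\in\langle\mathcal H\rangle$. Conversely, if $\mathrm{tp}(s,t)\in\langle\mathcal H\rangle$, then $X^+$ is a union of intersections of sets $U_H^+$ with $H\in\mathcal H$. Given a raised demand $(x,y)$, take an intersection that contains $x$. It omits $y$, so one of its factors contains $x$ and omits $y$.

(2) This is immediate from the definitions. ∎

A *bounded morphism* between frames is a map $f$ with two properties for each $x\in I$. First, $uR_xv$ implies $f(u)R_xf(v)$ (*forth*). Second, if $f(u)R_xt$, then $uR_xv$ for some $v$ with $f(v)=t$ (*back*). Pulling a valuation back along $f$ preserves truth. This includes the case of $C_G$, since paths can be projected and lifted.

**Lemma 2.4** (representation; proof in Appendix A).

1. *The frame of a $\sigma$-model with at most $k$ abilities is a $\sigma$-frame of dimension at most $k$.*
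2. *Every $\sigma$-frame of dimension at most $k$ is a bounded morphic image of the frame of a $\sigma$-model with at most $k$ abilities. If the given frame is finite, the model can be taken of size polynomial in it, for fixed $n$.*

**Corollary 2.5.** *$\mathrm L^\sigma_k$ is the set of formulas valid on all $\sigma$-frames of dimension at most $k$.* ∎

## 3 Axiomatization

We present the systems, prove them complete, and then determine when they can be made finite.

### 3.1 Axiomatic systems

The system $\mathbf L$ of [10] can be presented as follows. It has all propositional tautologies and modus ponens. For every $x\in I$ it has necessitation, axiom (K), and axiom (B), $\varphi\to x\neg x\neg\varphi$. It also has those of the following principles that belong to $\mathcal L$:

- (C1) $C_G\varphi\to E_G(\varphi\wedge C_G\varphi)$.
- (C2) From $\varphi\to E_G(\varphi\wedge\psi)$ infer $\varphi\to C_G\psi$.
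- (D) $D_{\{a\}}\varphi\leftrightarrow K_a\varphi$, and $D_G\varphi\to D_{G'}\varphi$ for $G\subseteq G'$.
- (F) $F_{\{a\}}\varphi\leftrightarrow K_a\varphi$, and $F_{G'}\varphi\to F_G\varphi$ for $G\subseteq G'$.

The system $\mathbf L^\sigma$ adds:

- (T) $x\varphi\to\varphi$ for $x\in I$, if $\mathsf r\in\sigma$.
- (4) $x\varphi\to xx\varphi$ for $x\in I$, if $\mathsf t\in\sigma$.
- (Un) $(\bigwedge_{a\in G}\neg K_a\bot)\to\neg D_G\bot$, if $\mathsf t\in\sigma$ and $\mathcal L$ has $D$.

Let $\Box\varphi$ be $\varphi\wedge\bigwedge_{x\in I}x\varphi$, with the further conjunct $C_{\mathsf{Ag}}\varphi$ if $\mathcal L$ has $C$. For $d\ge1$ put

$$[x]_d\varphi=x\varphi\ \ (x\in I),\qquad[0]_d\varphi=\Box^d\varphi,\qquad[1]_d\varphi=\varphi,\qquad[\ell_X]_d\varphi=\Big(\bigwedge_{z\in X}\neg z\bot\Big)\to\varphi.$$

The *pigeonhole axioms* $(\mathrm P^d_k)$ are the schemes

$$\bigvee_{(x,y)\in\Delta}\Box^d\big([y]_d\varphi_{xy}\to[x]_d\varphi_{xy}\big),$$

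one for each set $\Delta$ of demands that has no cover of size at most $k$. The formulas $\varphi_{xy}$ are chosen independently. For fixed $d$ there are finitely many such schemes. The system $\mathbf L^\sigma_k$ is $\mathbf L^\sigma$ together with $(\mathrm P^d_k)$ for all $d\ge1$.

**Theorem 3.1** (soundness). *$\mathbf L^\sigma$ is sound for all $\sigma$-models, and $\mathbf L^\sigma_k$ is sound for those with at most $k$ abilities.*

*Proof.* The soundness of $\mathbf L$ for similarity models is in [10], and (T) and (4) are immediate. Symmetry and transitivity give $E(s,t)\subseteq E(s,s)$. So the antecedent of (Un) implies $C(D_G)\subseteq E(s,s)$, and (Un) is valid.

Suppose that an instance of $(\mathrm P^d_k)$ fails in a $\sigma$-model. For each $(x,y)\in\Delta$ there is a state $s$ at which $[y]_d\varphi_{xy}$ is true and $[x]_d\varphi_{xy}$ is false. Then $\varphi_{xy}$ fails at some $t$ with $sR_xt$. For $x=\ell_X$ this uses the fact that, in a symmetric and transitive relation, a state with a successor has a loop. Since $[y]_d\varphi_{xy}$ holds at $s$, we have $(s,t)\notin R_y$. Hence $\Delta\subseteq\Delta(W)$, so $\dim W>k$, and $|A|>k$ by Lemma 2.4. ∎

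### 3.2 Completeness

We first reduce completeness to a bound on the dimension of canonical frames (Section 3.2.1). We then bound this dimension for $\mathbf L^\sigma$ (Section 3.2.2) and show that the bound is optimal (Section 3.2.3).

#### 3.2.1 Proof by filtration of a canonical component

**Lemma 3.2** (proof in Appendix B). *Suppose that $\mathcal L$ has $C$. In any extension of $\mathbf L^\sigma$ by axiom schemes, $C_G$ is a normal modality and the following are derivable:*

1. *$C_G\varphi\to C_GC_G\varphi$ and $\varphi\to C_G\neg C_G\neg\varphi$;*
2. *$(\delta\wedge\theta\wedge C_{\mathsf{Ag}}\theta)\to C_G\psi$, where $\theta$ is $\delta\to E_G(\delta\wedge\psi)$;*
3. *$F_{\mathsf{Ag}}\varphi\to C_{\mathsf{Ag}}\varphi$, provided that $\mathcal L$ has $F$ and $\mathsf t\in\sigma$.*

Let $\mathbf S$ extend $\mathbf L^\sigma$ by axiom schemes. For maximal $\mathbf S$-consistent sets $s,t$ and $x\in I$, let $sR_xt$ mean $\{\varphi\mid x\varphi\in s\}\subseteq t$. Define $Q$ in the same way from $C_{\mathsf{Ag}}$, and let $Q=\emptyset$ if $\mathcal L$ lacks $C$.

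We use the standard facts about canonical relations [3, Ch. 4]. A boxed formula belongs to $s$ iff its argument belongs to all corresponding successors of $s$. The axioms (B), (T) and (4) give symmetry, reflexivity and transitivity, respectively. In particular $Q$ is symmetric and transitive, and by (C1) it contains every $R_{K_a}$ when $\mathcal L$ has $C$. For $a\in G\subseteq G'$, the axioms (D) and (F) give

$$R_{D_{G'}}\subseteq R_{D_G}\subseteq R_{D_{\{a\}}}=R_{K_a}=R_{F_{\{a\}}}\subseteq R_{F_G}\subseteq R_{F_{G'}}.\tag{1}$$

Call $s$ and $t$ *neighbours* if $(s,t)\in R_1\cup Q\cup\bigcup_{x\in I}R_x$. A *component* of $\mathbf S$ is a connected component of this symmetric relation, and distances in a component refer to this relation. Each component is a $\sigma$-frame.

In two situations the neighbour relation is transitive, so that components have diameter at most one:

- If $\mathcal L$ has $C$ but not $F$, the relation is $R_1\cup Q$.
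- If $\mathcal L$ has $F$ and $\mathsf t\in\sigma$, it is $R_1\cup R_{F_{\mathsf{Ag}}}$, by (1) and Lemma 3.2(3).

**Lemma 3.3.** *Suppose that every component of $\mathbf S$ has dimension at most $k$. Then every $\mathbf S$-consistent formula $\varphi$ has a $\sigma$-model with at most $k$ abilities and $2^{O(|\varphi|)}$ states, for fixed $n$. If $\mathcal L$ lacks $C$, every $\mathbf S$-consistent set has a $\sigma$-model with at most $k$ abilities.*

*Proof.* Without $C$, the usual truth lemma holds in each component, so the last claim follows from Lemma 2.4.

For the first claim, take a component $W$ with a state containing $\varphi$. Let $\Sigma$ consist of the subformulas of $\varphi$ and of the formulas $x\bot$ for $x\in I$. Put $\hat s=s\cap\Sigma$ and $\hat W=\{\hat s\mid s\in W\}$. For $x\in I$, let $\hat R_x$ be the image of $R_x$ under $s\mapsto\hat s$, transitively closed if $\mathsf t\in\sigma$. This gives a $\sigma$-frame with at most $2^{|\Sigma|}$ states. Make $p$ true at $\hat s$ iff $p\in\hat s$.

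*The dimension does not increase.* The auxiliary relations of $\hat W$ are the images of those of $W$. This is clear for $0$ and $1$. For $\ell_X$ it holds because, when $\mathsf t\in\sigma$, both $\hat s\hat R_z\hat s$ and $sR_zs$ are equivalent to $z\bot\notin s$. Moreover, $\hat R_y$ is transitive for each right index $y$ when $\mathsf t\in\sigma$. Hence $R_x\subseteq R_y$ on $W$ implies $\hat R_x\subseteq\hat R_y$, for every demand $(x,y)$. So $\Delta(\hat W)\subseteq\Delta(W)$.

*Truth lemma.* We show by induction on $\chi\in\Sigma$ that $\hat s\models\chi$ iff $\chi\in s$. The Boolean cases are immediate. Call $(\hat t,\hat u)$ an *$x$-step* if $tR_xu$.

Let $\chi=x\psi$. If $\chi\notin s$, some $R_x$-successor of $s$ omits $\psi$, so $\hat s\not\models\chi$. Suppose $\chi\in s$. An $x$-step from a set containing $\chi$ leads to a set containing $\psi$, and also $\chi$ if (4) is present. Hence $\hat s\models\chi$.

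Let $\chi=C_G\psi$. By (C1), a $K_a$-step with $a\in G$ from a set containing $\chi$ leads to a set containing $\psi$ and $\chi$. Hence $\chi\in s$ implies $\hat s\models\chi$.

Conversely, suppose $\hat s\models\chi$. Let $Y$ consist of $\hat s$ and the states reachable from it by the relations $\hat R_{K_a}$ with $a\in G$. Choose a Boolean combination $\delta$ of members of $\Sigma$ such that $\delta\in t$ iff $\hat t\in Y$, for all $t\in W$. If $\delta\in t$ and $tR_{K_a}u$ with $a\in G$, then $\delta\in u$, and $\psi\in u$ by the induction hypothesis. So $\theta=\delta\to E_G(\delta\wedge\psi)$ belongs to every $t\in W$. As $W$ is closed under $Q$, we have $C_{\mathsf{Ag}}\theta\in s$. Lemma 3.2(2) now gives $\chi\in s$.

Thus $\varphi$ is satisfied on $\hat W$, and Lemma 2.4 supplies the model. ∎

**Lemma 3.4.** *If $\mathbf S$ contains $(\mathrm P^d_k)$, then every subset $V$ of a component with diameter at most $d$ has dimension at most $k$.*

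*Proof.* We may assume that $V$ contains a state $w$. For each $(x,y)\in\Delta(V)$ choose a pair $(s,t)\in V^2$ that raises it. Since $(s,t)\notin R_y$, there is a formula $\varphi_{xy}\notin t$ with $[y]_d\varphi_{xy}\in s$. Since $sR_xt$ and the distance from $s$ to $t$ is at most $d$, we have $[x]_d\varphi_{xy}\notin s$. Hence $\Box^d([y]_d\varphi_{xy}\to[x]_d\varphi_{xy})\notin w$. The disjunction of these formulas is not in $w$, so it is not an instance of $(\mathrm P^d_k)$. Therefore $\Delta(V)$ has a cover of size at most $k$. ∎

**Theorem 3.5.** *$\mathbf L^\sigma_k$ is complete for the finite $\sigma$-models with $k$ abilities. If $\mathcal L$ lacks $C$, it is strongly complete for the class of all $\sigma$-models with $k$ abilities.*

*Proof.* There are finitely many demands, so each component $W$ has a finite subset $V$ with $\Delta(V)=\Delta(W)$. This subset has finite diameter. Apply Lemmas 3.4 and 3.3. ∎

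#### 3.2.2 Proof by explicit covers

**Lemma 3.6.** *Every component $W$ of $\mathbf L^\sigma$ has dimension at most $\tau$.*

*Proof.* The modalities $K_a$, $D_{\{a\}}$ and $F_{\{a\}}$ use the same profiles and, where present, have the same relation. We identify them. By (1), a demand $(x,y)\in\Delta(W)$ with $x,y\in I$ is met as follows.

| $x$ | $y$ | A profile meeting $(x,y)$ |
|---|---|---|
| $D_G$ | $D_{G'}$ | $\{a\}$, for some $a\in G'\setminus G$ |
| $F_G$ | $F_{G'}$ | $\bar a$, for some $a\in G\setminus G'$ |
| $D_G$ | $F_{G'}$ | $G'$, which must be disjoint from $G$ |
| $F_G$, $G$ not a singleton | $D_{G'}$ | $\{a\}$, for any $a\in G'$ |

Suppose next that $(s,s)$ raises $(\ell_X,y)$. Then $\sigma=\{\mathsf t\}$, $y\in I$ and $y\bot\in s$.

- If $y=D_G$, then $K_a\bot\in s$ for some $a\in G$. This is trivial for singletons and follows from (Un) otherwise. Every $z\in I$ that uses $\{a\}$ has $R_z\subseteq R_{K_a}$, so $z\notin X$. Thus $\{a\}$ meets the demand.
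- If $y=F_G$, every $z\in I$ that uses $G$ has $R_z\subseteq R_{F_G}$, so $z\notin X$. Thus $G$ meets the demand.

The remaining demands have the form $(x,1)$ with $x\in I\cup\{0\}$, or $(0,y)$ with $y\in I$. A demand $(x,1)$ is met by $\emptyset$. It is also met by some $\bar a$ if $\mathcal L$ lacks $D$, and by a singleton if $\mathcal L$ lacks both $D$ and $F$. A demand $(0,y)$ is met by $\mathsf{Ag}$, and also by a singleton if $\mathcal L$ lacks $F$.

If $\mathcal L$ has $F$ and $\mathsf t\in\sigma$, we can dispense with the profile $\mathsf{Ag}$. In this case $R_1\cup R_{F_{\mathsf{Ag}}}=W^2$. If $R_{F_{\mathsf{Ag}}}\ne W^2$, then $W$ is a single state of empty type, and $\dim W\le1\le\tau$ by Lemma 2.3. So assume $R_{F_{\mathsf{Ag}}}=W^2$. Then no demand $(\ell_X,F_{\mathsf{Ag}})$ is raised. Whenever $(0,y)$ is raised, so is $(F_{\mathsf{Ag}},y)$, and a profile meeting the latter also meets the former.

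We obtain the following covers, each of size $\tau$.

- *With $D$ and $F$:* all profiles, omitting $\mathsf{Ag}$ if $\mathsf t\in\sigma$.
- *With $D$ but not $F$:* $\emptyset$ and the singletons.
- *With $F$ but not $D$:* the sets $\bar a$ and $\mathsf{Ag}$ if $\mathsf t\notin\sigma$; the sets $\bar a$ if $\sigma=\{\mathsf r,\mathsf t\}$; all profiles other than $\emptyset$ and $\mathsf{Ag}$ if $\sigma=\{\mathsf t\}$.
- *With neither, and $\sigma=\{\mathsf t\}$:* the singletons.

Finally, suppose that $\mathcal L$ has neither and $\sigma\ne\{\mathsf t\}$. Choose pairwise incomparable sets $A_a\subseteq\{1,\dots,\mathrm{sp}(n)\}$ for $a\in\mathsf{Ag}$. None is empty or full, since $n\ge2$. The profiles $\{a\mid i\in A_a\}$, for $i\le\mathrm{sp}(n)$, then meet all demands $(K_a,K_b)$ with $a\ne b$, as well as $(K_a,1)$, $(0,K_a)$ and $(0,1)$. ∎

#### 3.2.3 Lower bounds by labelled trees

**Definition 3.7.** A *labelled tree* is a finite tree whose edges carry nonempty members of $\langle\wp(\mathsf{Ag})\rangle$. Some leaves may be designated as *$H$-leaves*, where $H\ne\mathsf{Ag}$, and the edge at an $H$-leaf must carry $U_H$. The tree is *full* if it has an $H$-leaf for every $H\ne\mathsf{Ag}$. We regard a labelled tree as a frame with these types:

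- For adjacent $s,t$, the type is the label of their edge.
- For distinct nonadjacent $s,t$, the type is $\emptyset$ if $\mathsf t\notin\sigma$. Otherwise it is the intersection of the labels on the path from $s$ to $t$.
- $\mathrm{tp}(s,s)=I$, except that $\mathrm{tp}(s,s)=U_H$ if $\sigma=\{\mathsf t\}$ and $s$ is an $H$-leaf.

This is a $\sigma$-frame. For transitivity, note that the path from $s$ to $u$ lies in the union of the paths from $s$ to $t$ and from $t$ to $u$, and that $\mathrm{tp}(s,s)$ includes every label at $s$. The frame has finite dimension by Lemma 2.3.

We use Sperner's theorem [13]: a family of pairwise incomparable subsets of an $m$-element set has at most $\binom m{\lfloor m/2\rfloor}$ members.

**Lemma 3.8.**

1. *A labelled tree of dimension greater than $k$ refutes a member of $\mathrm L^\sigma_k$.*
2. *A full tree has dimension at least $\tau$.*

*Proof.* (1) Let $d$ be the number of vertices. For each $(x,y)\in\Delta(W)$, choose a pair $(s,t)$ that raises it, and make a fresh variable $p_{xy}$ false exactly at $t$. Then $[y]_dp_{xy}\to[x]_dp_{xy}$ fails at $s$. Since labels are nonempty, every vertex is reachable from every other in at most $d$ steps. So the instance of $(\mathrm P^d_k)$ for $\Delta(W)$ and these variables fails.

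(2) The edge at an $H$-leaf raises every demand $(x,y)$ with $x\in I$ that $H$ meets. If $\sigma=\{\mathsf t\}$, the loop at that leaf raises $(\ell_{U_H},y)$ for all $y\in I\setminus U_H$. If $\mathsf t\notin\sigma$, two distinct leaves raise every $(0,y)$. So each demand below is raised under the stated condition, and exactly one profile meets it. Here $\emptyset\ne G\ne\mathsf{Ag}$.

| Condition | Demand | The only profile meeting it |
|---|---|---|
| $\mathcal L$ has $D$ | $(D_{\mathsf{Ag}},1)$ | $\emptyset$ |
| $\mathcal L$ has $D$ | $(D_{\bar a},K_a)$ | $\{a\}$ |
| $\mathcal L$ has $F$ | $(K_a,F_{\bar a})$ | $\bar a$ |
| $\mathcal L$ has $F$, $\mathsf t\notin\sigma$ | $(0,F_{\mathsf{Ag}})$ | $\mathsf{Ag}$ |
| $\mathcal L$ has $D$ and $F$ | $(D_{\mathsf{Ag}\setminus G},F_G)$ | $G$ |
| $\sigma=\{\mathsf t\}$ | $(\ell_{U_{\{a\}}},K_a)$ | $\{a\}$ |
| $\mathcal L$ has $F$, $\sigma=\{\mathsf t\}$ | $(\ell_{U_G},F_G)$ | $G$ |

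Counting these profiles gives $\tau$, unless $\mathcal L$ lacks both $D$ and $F$ and $\sigma\ne\{\mathsf t\}$. In that case, note that $(K_a,K_b)$ is raised for all $a\ne b$. For any cover $\mathcal H$, the $n$ sets $\{H\in\mathcal H\mid a\in H\}$ are therefore pairwise incomparable. Sperner's theorem gives $|\mathcal H|\ge\mathrm{sp}(n)$. ∎

**Theorem 3.9.** *We have*

$$\mathrm L^\sigma_0\supsetneq\mathrm L^\sigma_1\supsetneq\dots\supsetneq\mathrm L^\sigma_\tau=\mathrm L^\sigma_{\tau+1}=\cdots,$$

*and $\mathrm L^\sigma_\tau$ is both the set of theorems of $\mathbf L^\sigma$ and the logic of all $\sigma$-models. If $\mathcal L$ lacks $C$, then $\mathbf L^\sigma$ is strongly complete for the $\sigma$-models with $\tau$ abilities.*

*Proof.* Everything except strictness follows from Theorem 3.1 and Lemmas 3.3 and 3.6.

For strictness, build a full star one leaf at a time. Start with a single vertex, which has dimension $0$. Attach two $\emptyset$-leaves, and then an $H$-leaf for each remaining $H\ne\mathsf{Ag}$. By Lemma 2.3, a cover of one stage extends to a cover of the next by adding one profile. We add $\mathsf{Ag}$ at the second step, and the profile of the new leaf at every other step. So the dimension grows by at most one per step, and it reaches at least $\tau$ by Lemma 3.8(2).

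For each $k<\tau$, some stage therefore has dimension $k+1$. It validates $\mathrm L^\sigma_{k+1}$ by Corollary 2.5, and it refutes a member of $\mathrm L^\sigma_k$ by Lemma 3.8(1). ∎

### 3.3 Finite axiomatizability

Call a logic *finitely axiomatizable* if it is the set of theorems of an extension of $\mathbf L$ by finitely many axiom schemes. By Lemma 3.4, finitely many pigeonhole axioms bound the dimension locally. We show that local covers can be glued together when $k<\lambda$, and that no local condition suffices when $\lambda\le k<\tau$.

#### 3.3.1 Proof by gluing local covers

**Lemma 3.10.** *If $k<\min(\lambda,\tau)$, then $\mathbf L^\sigma$ together with $(\mathrm P^6_k)$ axiomatizes $\mathrm L^\sigma_k$.*

*Proof.* By Theorem 3.1 and Lemma 3.3, it suffices to show that each component $W$ has dimension at most $k$. If its diameter is at most $6$, this is Lemma 3.4. That includes all cases with $\lambda=\infty$, by the observation preceding Lemma 3.3. So assume that the diameter exceeds $6$.

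A *bend* is a triple $(s,u,v)$ in which $u$ is a neighbour of both $s$ and $v$, and $s$ and $v$ are at distance $2$. Its states are distinct, and $\mathrm{tp}(s,v)=\emptyset$. Every state starts a bend, since otherwise the diameter would be at most $2$.

By Lemma 3.4, the ball of radius $3$ around each $w\in W$ has a cover $\mathcal H_w$ of size at most $k$. We claim that these covers can be chosen so that $\mathcal H_w$ is determined by the types in any bend $(s,u,v)$ inside that ball. By Lemma 2.3, the types of its pairs of distinct states lie in $\langle\mathcal H_w\rangle$.

If $\mathcal L$ lacks $C$, then $\mathrm{tp}(s,u)$ and $\mathrm{tp}(u,v)$ are nonempty. So $\langle\mathcal H_w\rangle$ has at least two members, and $k<\lambda\le3$ forces $|\mathcal H_w|=k=2$. In view of the tables for $\lambda$ and $\tau$, four cases remain.

*Case 1: $\mathsf t\in\sigma$, and $\mathcal L$ is $\mathcal{EL}$ or $\mathcal{ELD}$.* By transitivity, $\mathrm{tp}(s,u)$ and $\mathrm{tp}(u,v)$ are disjoint, and hence incomparable. The only possible incomparable pair in $\langle\{H_1,H_2\}\rangle$ is $U_{H_1},U_{H_2}$. So these two types determine $\mathcal H_w$.

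*Case 2: $\mathsf t\notin\sigma$, and $\mathcal L$ is $\mathcal{ELF}$ or $\mathcal{ELDF}$.* The pair $(s,v)$ raises $(0,F_{\mathsf{Ag}})$, so $\mathcal H_w=\{\mathsf{Ag},H\}$ for some $H$. Then $\langle\mathcal H_w\rangle=\{\emptyset,U_H\}$, and $U_H=\mathrm{tp}(s,u)$ determines $H$.

*Case 3: $\mathsf t\notin\sigma$, $\mathcal L=\mathcal{ELD}$ and $\mathsf{Ag}=\{a,b\}$.* Since $\emptyset\in\langle\mathcal H_w\rangle$, the two profiles have union $\mathsf{Ag}$. Every demand met by $\mathsf{Ag}$ has the form $(0,y)$, and so is met by $\{a\}$ or $\{b\}$. We may therefore choose $\mathcal H_w$ to be either $\{\mathsf{Ag},\emptyset\}$ or $\{\{a\},\{b\}\}$. It is the first iff $D_{\mathsf{Ag}}\in\mathrm{tp}(s,u)$.

*Case 4: $\mathsf t\notin\sigma$, $\mathcal L$ is $\mathcal{ELCF}$ or $\mathcal{ELCDF}$, and $k\le3$.* Since $R_1\cup Q$ is transitive, one of $(s,u)$ and $(u,v)$ lies outside it. The type $X$ of that pair is nonempty and contains no $K_a$. As in Case 2 we have $\mathsf{Ag}\in\mathcal H_w$. Write $\mathcal H_w=\{\mathsf{Ag},H_1,H_2\}$, with repetitions allowed.

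Every nonempty $U_H$ contains some $K_a$, so $X=U_{H_1}\cap U_{H_2}$. The sets $N_i=\mathsf{Ag}\setminus H_i$ are nonempty because $X\ne\emptyset$, and they are disjoint because $X$ contains no $K_a$. Hence $F_{\{a,b\}}\in X$ iff one of $a,b$ lies in $N_1$ and the other in $N_2$. The edges of a complete bipartite graph determine its two sides, so $X$ determines $\mathcal H_w$.

This proves the claim. If $w$ and $w'$ are neighbours, a bend starting at $w$ lies in both balls, so $\mathcal H_w=\mathcal H_{w'}$. By connectedness, all these covers equal one set $\mathcal H$. It covers the demands raised by pairs at distance at most $2$. Every other pair has type $\emptyset$, which lies in $\langle\mathcal H\rangle$. So $\mathcal H$ covers $W$. ∎

#### 3.3.2 Proof by trees with distant leaves

**Lemma 3.11.** *Let $\lambda\le k<\tau$ and $m\ge1$. Some labelled tree of dimension greater than $k$ validates every member of $\mathrm L^\sigma_k$ of modal depth at most $m$.*

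*Proof.* Take a long path, the *spine*. Attach designated leaves at spine vertices that are pairwise more than $4m$ edges apart. The labels and leaves are given in the table, where $a,b,c$ are distinct agents and "full" means one $H$-leaf for each $H\ne\mathsf{Ag}$. The four rows exhaust the cases with $\lambda\le k<\tau$.

| Case | Spine labels | Leaves | Local cover |
|---|---|---|---|
| $\mathsf t\notin\sigma$, no $C$, $k\ge3$ | $U_\emptyset$ | full | $\{\mathsf{Ag},\emptyset,H\}$ |
| $\mathsf t\notin\sigma$, both $C$ and $F$, $k\ge4$ | $U_{\bar a}\cap U_{\bar b}$ | full | $\{\mathsf{Ag},\bar a,\bar b,H\}$ |
| $\mathsf t\in\sigma$, no $C$, no $F$, $k\ge3$ | $U_{\bar a}$ and $U_{\bar b}$ alternately | full | $\{\bar a,\bar b,H\}$ |
| $\mathsf t\notin\sigma$, no $C$, no $F$, $n\ge3$, $k=2$ | $U_{\bar a}$ | a $\bar b$-leaf and a $\bar c$-leaf | $\{\bar a,H\}$ |

Note that $U_{\bar a}\cap U_{\bar b}=\{F_G\mid a,b\in G\}$ if $\mathcal L$ has $F$, and that this intersection is empty otherwise.

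*The tree has dimension greater than $k$.* In the first three rows this follows from Lemma 3.8(2). In the last row, $(K_i,K_j)$ is raised for all distinct $i,j\in\{a,b,c\}$. The Sperner argument of that lemma then gives dimension at least $\mathrm{sp}(3)=3$.

*Small balls have dimension at most $k$.* Let $V$ be the subtree of vertices at most $2m$ edges from a vertex $w$. It contains at most one designated leaf. Let $H$ be the profile of that leaf, or of any designated leaf if $V$ contains none. By Lemma 2.3, the set in the last column covers $V$.

*Truth is local.* In rows 1, 2 and 4, related vertices are equal or adjacent. In row 2, the only row with $C$, no spine label contains an individual modality. So paths for common knowledge stay at one vertex or within one leaf edge. In row 3, consecutive spine labels are disjoint, so related vertices are at most two edges apart.

In all rows, therefore, evaluating a modality involves only vertices at most two edges away. By induction, a formula of depth at most $m$ has the same truth value at $w$ in the tree and in its restriction to $V$. That restriction validates $\mathrm L^\sigma_k$ by Corollary 2.5. As $w$ was arbitrary, the lemma follows. ∎

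**Theorem 3.12.** *$\mathrm L^\sigma_k$ is finitely axiomatizable iff $k<\lambda$ or $k\ge\tau$. In the remaining cases, no set of schemes of bounded modal depth axiomatizes it over $\mathbf L$.*

*Proof.* The positive cases are Theorem 3.9 and Lemma 3.10. Let $\lambda\le k<\tau$, and suppose that $\mathrm L^\sigma_k$ is axiomatized over $\mathbf L$ by schemes of depth at most $m$. The tree of Lemma 3.11 validates these schemes, written with propositional variables, and hence all their instances. It validates the axioms of $\mathbf L$ by Corollary 2.5, since it has finite dimension. The rules of $\mathbf L$ preserve validity on a frame. So the tree validates $\mathrm L^\sigma_k$, contrary to Lemma 3.8(1). ∎

Theorems 3.1, 3.5, 3.9 and 3.12 together prove the Main Theorem.

## 4 Conclusion

For any finite number $n\ge2$ of agents, we axiomatized the eight logics of group knowledge for each finite number of abilities, over four classes of similarity models. We found the exact point from which further abilities no longer change the logic, and we classified the finitely axiomatizable cases. Over the models of [10], distributed and field knowledge each need $n+1$ abilities, while their combination needs an ability for every set of agents.

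Two questions remain. Our model size bound gives decidability, but we have not determined the complexity of the logics below the threshold. Also, the negative part of Theorem 3.12 relies on rules that preserve validity on each frame. We do not know whether rules of another kind yield finite systems in those cases.

## Appendix A. Proof of Lemma 2.4

**Part 1.** The frame conditions follow directly from the conditions on $E$. For $\alpha\in A$, let $H_\alpha=\{a\mid\alpha\in C(a)\}$. For any index $z$, put $C(z)=\{\alpha\mid z\text{ uses }H_\alpha\}$. On $I$ this agrees with Definition 2.1.

For a left index $x$, $sR_xt$ implies $C(x)\subseteq E(s,t)$. For a right index $y$, $C(y)\subseteq E(s,t)$ implies $sR_yt$, where the case $y=1$ is positivity. So if $(s,t)$ raises $(x,y)$, there is an $\alpha\in C(y)\setminus C(x)$, and $H_\alpha$ meets the demand. Hence $\{H_\alpha\mid\alpha\in A\}$ covers $W$.

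**Part 2.** Take a cover of $W$ of size at most $k$ as the set $A$ of abilities. For every index $z$, put $C(z)=\{H\in A\mid z\text{ uses }H\}$, and let $C(a)=C(K_a)$. This again agrees with Definition 2.1. Since $A$ is a cover, every demand $(x,y)$ satisfies

$$C(y)\subseteq C(x)\ \Longrightarrow\ R_x\subseteq R_y.\tag{2}$$

If $A=\emptyset$, then (2) shows that $W$ is a single state of type $I$, which is already the frame of a model without abilities. Assume $A\ne\emptyset$. In both constructions below, the bounded morphism is the first projection, and the valuation is arbitrary.

*Case $\mathsf t\notin\sigma$.* Let $J=\{x\in I\mid C(x)\ne A\}$ and $W'=W\times\wp(J)$. Writing $\triangle$ for symmetric difference, define

$$E((s,u),(t,v))=\begin{cases}C(x)&\text{if }u\triangle v=\{x\}\text{ and }sR_xt,\\ A&\text{if }(s,u)=(t,v)\text{ and }\mathrm{tp}(s,s)=I,\\ \emptyset&\text{otherwise.}\end{cases}$$

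This function is symmetric and positive, and it satisfies $(\mathsf r)$ if $\mathsf r\in\sigma$.

For forth, let $y\in I$ and $C(y)\subseteq E((s,u),(t,v))$. In the first case of the definition, (2) gives $R_x\subseteq R_y$. In the second, $\mathrm{tp}(s,t)=I$. In the third, (2) gives $R_0\subseteq R_y$. In each case $sR_yt$.

For back, let $sR_xt$ with $x\in I$, and let $u\subseteq J$. If $x\in J$, the required successor of $(s,u)$ is $(t,u\triangle\{x\})$. If $x\notin J$, then (2) gives $R_x\subseteq R_y$ for every right index $y$. So $s=t$ and $\mathrm{tp}(s,s)=I$, and $(s,u)$ is its own successor.

*Case $\mathsf t\in\sigma$.* For each right index $y$, the relation $R_y\cup R_1$ is an equivalence. We encode its classes in a group and split each code into shares, one for each ability in $C(y)$.

Let $\Gamma$ be an abelian group with at least $|W|$ elements, taking $\Gamma=\mathbb Z/|W|\mathbb Z$ if $W$ is finite. Choose maps $e_y:W\to\Gamma$ such that $e_y(s)=e_y(t)$ iff $(s,t)\in R_y\cup R_1$. If $C(y)=\emptyset$, then $R_y=W^2$ by (2), and we take $e_y=0$.

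Let $W'$ consist of the pairs $(s,g)$, where $s\in W$ and $g$ assigns an element $g_{y,H}\in\Gamma$ to each right index $y$ and each $H\in C(y)$, subject to

$$\sum_{H\in C(y)}g_{y,H}=e_y(s)\quad\text{for every right index }y.$$

Every $s$ occurs in such a pair.

Put $Z(s)=A$ if $\mathrm{tp}(s,s)=I$, and $Z(s)=C(\ell_{\mathrm{tp}(s,s)})$ otherwise. By (2), for every $y\in I$,

$$C(y)\subseteq Z(s)\iff sR_ys.\tag{3}$$

Define

$$E((s,g),(t,h))=\{H\in Z(s)\cap Z(t)\mid g_{y,H}=h_{y,H}\text{ for all right indices }y\text{ with }H\in C(y)\}.$$

This function is symmetric and satisfies $(\mathsf t)$. It satisfies $(\mathsf r)$ if $\mathsf r\in\sigma$. If its value is $A$, then $g=h$, so $e_1(s)=e_1(t)$ and $s=t$. This proves positivity.

For forth, let $y\in I$ and $C(y)\subseteq E((s,g),(t,h))$. All shares for $y$ agree, so $e_y(s)=e_y(t)$. Also $sR_ys$ by (3). Hence $sR_yt$.

For back, let $(s,g)\in W'$ and $sR_xt$ with $x\in I$. We obtain $h$ from $g$ by treating each right index $y$ separately.

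- If $C(y)\subseteq C(x)$, then $e_y(s)=e_y(t)$ by (2). Keep the shares for $y$.
- Otherwise choose one $H\in C(y)\setminus C(x)$, and add $e_y(t)-e_y(s)$ to $g_{y,H}$.

Then $(t,h)\in W'$, and no share belonging to an ability in $C(x)$ has changed. Symmetry and transitivity give $sR_xs$ and $tR_xt$, so $C(x)\subseteq Z(s)\cap Z(t)$ by (3). Thus $C(x)\subseteq E((s,g),(t,h))$.

For finite $W$, the first construction has at most $2^{|I|}|W|$ states, and the second has at most $|W|^{1+(|I|+1)2^n}$. ∎

## Appendix B. Proof of Lemma 3.2

*Normality.* From $\psi$ we derive $\top\to E_G(\top\wedge\psi)$, and (C2) gives $C_G\psi$. For axiom (K), let $\eta=C_G(\varphi\to\psi)\wedge C_G\varphi$. Then (C1) gives $\eta\to E_G(\eta\wedge\psi)$, and (C2) gives $\eta\to C_G\psi$.

*Part 1.* By (C1) we have $C_G\varphi\to E_G(C_G\varphi\wedge C_G\varphi)$, and (C2) gives the first formula. For the second, let $\chi=\neg C_G\neg\varphi$ and $\eta=\varphi\vee\chi$. For $a\in G$, the contrapositive of (C1) yields $\neg K_a\neg\eta\to\chi$. With (B) we obtain $\eta\to K_a\chi$. Hence $\eta\to E_G(\eta\wedge\chi)$, and (C2) gives $\eta\to C_G\chi$. In particular $\varphi\to C_G\chi$.

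*Part 2.* Let $\eta=\delta\wedge\theta\wedge C_{\mathsf{Ag}}\theta$. Its first two conjuncts imply $E_G(\delta\wedge\psi)$. By (C1), its third conjunct implies $E_G(\theta\wedge C_{\mathsf{Ag}}\theta)$. So $\eta\to E_G(\eta\wedge\psi)$ is derivable, and (C2) applies.

*Part 3.* Axiom (4) gives $F_{\mathsf{Ag}}\varphi\to F_{\mathsf{Ag}}(F_{\mathsf{Ag}}\varphi\wedge\varphi)$. By (F), we obtain $F_{\mathsf{Ag}}\varphi\to E_{\mathsf{Ag}}(F_{\mathsf{Ag}}\varphi\wedge\varphi)$, and (C2) applies. ∎
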